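\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the asymptotic theory for GARCH-It\^o models with option-implied volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The GARCH-It\^o-OI and GARCH-It\^o-IV models of Yuan, Zhou, Zhang and Cui combine daily returns, intra-day prices and option-implied volatility. In this paper, we give one short proof of the consistency, the rate $m^{-1/4}+n^{-1/2}$ and the asymptotic normality of the quasi-maximum likelihood estimators in both models. The key fact is that the daily integrated volatility never falls below a fixed fraction of its conditional mean. This yields a single inequality on the whole parameter space, from which the rate follows directly. No preliminary consistency proof is needed, and no moment bound for ratios of conditional variances. Several of the original assumptions turn out to be unnecessary. We also make explicit the conditions that the original statements omit or leave implicit; in particular, the GARCH-It\^o-OI results are false as printed when the option-implied variance is constant.
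\end{abstract}

\end{frontmatter}

\section{Introduction}
Statistical inference for volatility draws on data of several frequencies. Daily returns are commonly described by the GARCH model of \cite{Bollerslev}, and intra-day prices by an It\^o process whose integrated volatility is estimated by a realized measure. The GARCH-It\^o model of \cite{KW} joins the two descriptions. \cite{YZZC} brought option data into it in two ways. The option-implied variance drives the volatility in their GARCH-It\^o-OI model, and measures it with error in their GARCH-It\^o-IV model. Their main result, stated as four theorems, concerns the quasi-maximum likelihood estimators from $n$ days with about $m$ prices per day: in both models they are consistent, converge at the rate $m^{-1/4}+n^{-1/2}$, and are asymptotically normal.

Two lines of earlier work bear on the proof of such a result. The first is the quasi-likelihood theory of GARCH models \citep{BHK,FZ,SM}, with its extensions to covariates \citep{FT} and to GARCH-It\^o models \citep{KW,Song21,Song26}. It obtains consistency first, and then the rate by a local expansion. The second obtains rates from global inequalities for the criterion function \citep{vdG,Yoshida11,Yoshida21}.

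In this paper, we show that GARCH-It\^o models admit a very simple global inequality. Let $\lambda$ be the logarithm of the ratio of a candidate conditional variance to the true one. Let $y$ be the integrated volatility divided by its conditional mean. Apart from measurement error, one day adds
\begin{equation}\label{eq:key}
\lambda+y(e^{-\lambda}-1)=y\,\psi(\lambda)-(y-1)\lambda,
\qquad \psi(\lambda):=e^{-\lambda}-1+\lambda\ge0,
\end{equation}
to the excess loss of the candidate. In these models $y\ge e^{-\beta}$ on every path, where $\beta$ is a model parameter. Hence the first term on the right is bounded below without any averaging. The second term is a martingale difference in which the candidate appears only through a logarithm, whose derivatives have all moments. Comparing the two terms gives the rate. We prove all four theorems in this way, with the hypotheses corrected as described in Subsection \ref{sec:theory}.

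The rest of the paper has the following plan. Section 2 recalls the models and states their daily structure. Section 3 compares our argument with earlier ones. Section 4 gives the estimators, the assumptions and the theorems, and Section 5 concludes. The Appendix contains complete proofs.

\section{GARCH-It\^o models with option-implied volatility}
Let $B$ be a standard Brownian motion for a filtration $(\F_t)$. As in the likelihoods of \cite{YZZC}, the drift is zero. Initial values are $\F_0$-measurable, and $E\sigma_0^2<\infty$. For a log price $X$ with volatility $\sigma$, write
\[
Z_i=X_i-X_{i-1},\qquad I_i=\int_{i-1}^i\sigma_t^2\,dt,\qquad
h_i=E[I_i\mid\F_{i-1}],\qquad D_i=I_i-h_i .
\]

\subsection{GARCH-It\^o-OI model}
\begin{definition}\label{def:OI}
In the GARCH-It\^o-OI model with parameter $\theta=(\omega,\beta,\gamma,\alpha)^T$, we have $dX_t=\sigma_t\,dB_t$ and, for $i\ge1$ and $0\le t\le1$,
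\[
\sigma_{i-1+t}^2=\sigma_{i-1}^2+t\{\omega+(\gamma-1)\sigma_{i-1}^2+\alpha O_{i-1}\}+\beta(X_{i-1+t}-X_{i-1})^2 .
\]
Here $O_i\ge0$ is the $\F_i$-measurable option-implied variance.
\end{definition}

\subsection{GARCH-It\^o-IV model}
\begin{definition}
In the GARCH-It\^o-IV model, $X$ is as in Definition \ref{def:OI} with $O_i\equiv0$, and the option-implied variance satisfies
\[
IV_j^2=\rho IV_{j-1}^2+ah_{j+1}-\rho ah_j+b(1-\rho)+u_j,
\]
with $u_j$ i.i.d.\ $N(0,s)$. The parameters are $\theta=(\omega,\beta,\gamma)^T$, $\varphi=(\theta^T,\rho,a,b)^T$ and $\phi=(\varphi^T,s)^T$.
\end{definition}
The variance $s$ is written $\sigma_u^2$ in \cite{YZZC}.

\subsection{Daily structure of the two models}
Put
\[
p=\int_0^1te^{\beta(1-t)}dt,\qquad q=\int_0^1(1-t)e^{\beta(1-t)}dt .
\]
For $\beta>0$ we have $q>p>1/2$. The GARCH coefficients of \cite{YZZC} can be written as
\[
\omega^g=(p+q)\omega,\qquad \beta^g=\beta(q+\gamma p),\qquad \eta^g=p\alpha,\qquad \xi^g=q\alpha .
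\]
Throughout, $c$ and $C$ are positive constants that do not depend on the day or on $n,m$.

\begin{proposition}\label{prop}
Let the coordinates of $\theta$ be positive, $\gamma+\beta^g<1$ and $0\le O_i\le C$.

(a) We have $E[Z_i^2\mid\F_{i-1}]=h_i$, $\sup_iEZ_i^2<\infty$, and
\begin{align}
h_1&=(q+\gamma p)\sigma_0^2+p(\omega+\alpha O_0),\notag\\
h_{i+1}&=\omega^g+\gamma h_i+\beta^gZ_i^2+\eta^gO_i+\xi^gO_{i-1},\label{eq:rec}\\
D_i&=2\int_{i-1}^i(e^{\beta(i-t)}-1)(X_t-X_{i-1})\sigma_t\,dB_t .\label{eq:D}
\end{align}

(b) The ratio $y_i=I_i/h_i$ satisfies $y_i\ge e^{-\beta}$, and $\sup_iEy_i^k<\infty$ for every $k\ge1$.

(c) With $N_i=B_i-B_{i-1}$, we have $Z_i^2\ge c\,h_i\max(N_i-C,0)^2$ for $i\ge2$.
\end{proposition}
Part (a) is due to \cite{KW} and \cite{YZZC}; we include a short derivation.

\section{Comparison with other proofs}
The closest results are those of \cite{KW} and of \cite{Song21}, who also use option data. We have not seen the online appendix that holds the proofs of \cite{YZZC}, so we compare with the two-stage scheme of this literature.

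The first stage of that scheme proves consistency, from an identification argument and a uniform law of large numbers or a covering argument. The second stage proves that the Hessian converges near the true value, and that its limit is invertible. This calls for moments of the ratio $e^{-\lambda}$ of two conditional variances. When the recursion is driven by squared returns, these are obtained on a small neighborhood \citep{FZ} or from a small-ball condition on the innovations \citep{BHK}.

In \eqref{eq:key} the ratio $e^{-\lambda}$ occurs only in a nonnegative term, so its moments are never needed. The first stage disappears, since the rate is proved directly. One lemma gives both identification and the invertibility of the information matrix, and it uses no stationarity. The two models are treated together. For the GARCH-It\^o-IV model, a projection argument gives the rate without a fourth moment of the returns.

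Several tools are borrowed. Deducing a rate from a ``basic inequality'' is classical \citep{vdG}. Global quadratic identifiability and Sobolev bounds for martingale fields are standard in quasi-likelihood analysis \citep{Yoshida11,Masuda,Yoshida21}. The fractional power in Lemma \ref{lem:der} is the device of \cite{BHK} and \cite{FZ}. Proposition \ref{prop}(c) uses the Lamperti transform. What we add is the combination of \eqref{eq:key} with $y_i\ge e^{-\beta}$, the projection step in Lemma \ref{lem:basic}, and the pathwise proof of Lemma \ref{lem:growth}.

\section{Parameter estimation for the two models}
\subsection{Quasi-maximum likelihood estimators}
Let $RV_i$ be a realized measure of $I_i$; it may take negative values. For a candidate $\theta$, define $g_i(\theta)$ by the recursion \eqref{eq:rec}, with a starting value $\hat\sigma_0^2$ in place of $\sigma_0^2$ in the first term. We take $\hat\sigma_0^2=Z_1^2$ in the GARCH-It\^o-IV model, and allow either $Z_1^2$ or $\sigma_0^2$ in the GARCH-It\^o-OI model. Put
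\[
f_j(\varphi)=\rho IV_{j-1}^2+ag_{j+1}(\theta)-\rho ag_j(\theta)+b(1-\rho).
\]
The quasi-likelihoods of the two models are
\begin{align*}
\hat L_{n,m}(\theta)&=-\frac1{2n}\sum_{i=1}^n\Big(\log g_i(\theta)+\frac{RV_i}{g_i(\theta)}\Big),\\
\tilde L_{n,m}(\phi)&=\hat L_{n,m}(\theta)-\frac1{2n}\sum_{j=1}^{n-1}\Big(\log s+\frac{(IV_j^2-f_j(\varphi))^2}{s}\Big).
\end{align*}
Let $\hat\theta$ and $\tilde\phi$ maximize them over the closures of the sets $\Theta$ and $\Phi$ below. By continuity, this covers any maximizer over the open sets.

A subscript $0$ marks true parameter values. The functions $L_n(\theta)$ and $L_n(\phi)$ are obtained from the two quasi-likelihoods by replacing $RV_i$ with $g_i(\theta_0)$, and $(IV_j^2-f_j(\varphi))^2$ with $(f_j(\varphi)-f_j(\varphi_0))^2+s_0$.

\subsection{Asymptotic theory of the estimators}\label{sec:theory}
We write $|\cdot|$ for the Euclidean norm. For $x_n\ge0$, the statement $1/x_n=O_p(1)$ means $\lim_{\epsilon\downarrow0}\limsup_nP(x_n<\epsilon)=0$. The labels below match those of \cite{YZZC}.

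\begin{assumption}\label{ass}
(a1) $\theta_0\in\Theta$, where $\Theta$ is the part of a bounded open box with positive lower endpoints on which $\gamma+\beta^g<1$.

(a2) $\phi_0\in\Phi$, where $\Phi$ is the part of a bounded open box on which $\gamma+\beta^g<1$. The range of $\rho$ is $(-1,1)$, and the lower endpoints for $\omega,\beta,\gamma,s$ are positive.

(b1) $0\le O_i\le C$, and $S_n^2=n^{-1}\sum_{i=1}^n(O_i-\bar O_n)^2$ satisfies $1/S_n^2=O_p(1)$, where $\bar O_n$ is the sample mean.

(b2) $u_i$ is $\F_i$-measurable and independent of $\sigma(\F_{i-1},Z_i,D_i)$.

(e1) $(D_i,Z_i^2,O_i)$ is stationary and ergodic.

(e2) $(D_i,Z_i^2,u_i)$ is stationary and ergodic, and $EZ_1^4<\infty$.

(f) $n^2/m\to0$.

(g) $\sup_i\|RV_i-I_i\|_{L_{1+\delta}}\le Cm^{-1/4}$ for some $\delta>0$.
\end{assumption}

In (e1) and (e2) we use the customary convention that the sequences are indexed by $\mathbb Z$, with the terms $i\le0$ being $\F_0$-measurable. In the limiting matrices below, $g_1$ and $f_1$ are computed from this infinite past.

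We do not use the original conditions (c1), (c2), (d) and (h), and the sampling times matter only through (g). In the other direction, four points are absent from the printed assumptions.
\begin{enumerate}
\item The condition on $S_n^2$ is a correction. If $O_i$ equals a constant $o$, the law of the data and $L_n$ depend on $(\omega,\alpha)$ only through $\omega+\alpha o$. Then the maximizer is not unique and no estimator is consistent. Under (e1), our condition says exactly that $O_1$ is not constant, so it cannot be weakened there.
\item The original (e1) omits $O_i$. The stationary version of $g_1$, which defines the limiting covariance, presupposes it.
\item The original (b2) mentions only $D_i$. Independence from $Z_i$ and the past is what the derivation of $\tilde L_{n,m}$ takes for granted, and it centers the score. We assume these independences jointly.
\item The fourth moment in (e2) is necessary for the matrix $B^\varphi$ of Theorem \ref{th4} to be finite. Indeed, for the stationary versions, $\beta_0^gZ_j^2\le g_{j+1}(\theta_0)=\sum_{k\ge0}\rho_0^k\,\partial_af_{j-k}(\varphi_0)$.
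\end{enumerate}

Theorems \ref{th1} and \ref{th2} concern the GARCH-It\^o-OI model, and Theorems \ref{th3} and \ref{th4} the GARCH-It\^o-IV model. Limits are taken as $n,m\to\infty$. In the matrices, all functions and gradients are evaluated at the true parameter, and
\[
H=\int_0^1(e^{\beta_0(1-t)}-1)^2(X_t-X_0)^2\sigma_t^2\,dt .
\]

\begin{theorem}\label{th1}
Suppose that (a1), (b1) and (g) hold.

(a) Almost surely, $\theta_0$ is the unique maximizer of $L_n(\theta)$ for all large $n$. Also, $\hat\theta\to\theta_0$ in probability.

(b) $|\hat\theta-\theta_0|=O_p(m^{-1/4}+n^{-1/2})$.
\end{theorem}

\begin{theorem}\label{th2}
If (e1) and (f) hold as well, then $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,\mathbf B^{-1}\mathbf A\mathbf B^{-1})$, where
\[
\mathbf A=E\Big[\frac{\nabla g_1\nabla g_1^T}{g_1^4}H\Big],\qquad
\mathbf B=E\Big[\frac{\nabla g_1\nabla g_1^T}{2g_1^2}\Big],
\]
and $\mathbf B$ is positive definite.
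\end{theorem}

\begin{theorem}\label{th3}
Suppose that (a2), (b2) and (g) hold.

(a) Almost surely, $\phi_0$ is the unique maximizer of $L_n(\phi)$ for all large $n$. Also, $\tilde\phi\to\phi_0$ in probability.

(b) $|\tilde\phi-\phi_0|=O_p(m^{-1/4}+n^{-1/2})$.
\end{theorem}

\begin{theorem}\label{th4}
If (e2) and (f) hold as well, then $\sqrt n(\tilde\phi-\phi_0)\xrightarrow{d}N(0,\mathbf B^{-1}\mathbf A\mathbf B^{-1})$, where now $\mathbf A=\operatorname{diag}(A^\varphi,\frac12s_0^{-2})$ and $\mathbf B=\operatorname{diag}(B^\varphi,\frac12s_0^{-2})$. With gradients taken in $\varphi$,
\[
A^\varphi=E\Big[\frac{\nabla g_1\nabla g_1^T}{g_1^4}H+\frac{\nabla f_1\nabla f_1^T}{s_0}\Big],\qquad
B^\varphi=E\Big[\frac{\nabla g_1\nabla g_1^T}{2g_1^2}+\frac{\nabla f_1\nabla f_1^T}{s_0}\Big],
\]
and $\mathbf B$ is positive definite.
\end{theorem}

Like the original statements, Theorems \ref{th1} and \ref{th3} assume neither stationarity nor $EZ_i^4<\infty$. Unlike them, they impose no relation between $n$ and $m$. Uniqueness can only be claimed for large $n$, since $L_1$ depends on the parameter through the single number $g_1(\theta)$.

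\section{Conclusion}
For both models, the limit theory follows from one inequality for the quasi-likelihood and one quadratic lower bound for its noiseless version. Stationarity enters only in identifying the limit law. The inequality rests on the pathwise bound $I_i\ge e^{-\beta}h_i$, which has no analogue for squared returns in an ordinary GARCH model. It would be of interest to see how far the argument extends to GARCH-It\^o models with jumps or asymmetric effects.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop}}
Fix $i$. For $0\le t\le1$ put $x_t=X_{i-1+t}-X_{i-1}$. Then $\sigma_{i-1+t}^2=\ell_t+\beta x_t^2$, where $\ell$ is the affine function with $\ell_0=\sigma_{i-1}^2$ and $\ell_1=\omega+\gamma\sigma_{i-1}^2+\alpha O_{i-1}$. Let
\[
h=\int_0^1e^{\beta(1-t)}\ell_t\,dt=q\ell_0+p\ell_1 .
\]
Since $\ell_t\le2h$, the process $x/\sqrt h$ has squared diffusion coefficient at most $2+\beta x^2/h$. The Burkholder--Davis--Gundy and Gronwall inequalities therefore bound each $\F_{i-1}$-conditional moment of $\sup_tx_t^2/h$ by a constant. It\^o's formula for $e^{\beta(1-t)}x_t^2$ and for $x_t^2$ gives
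\[
Z_i^2=h+2\int_0^1e^{\beta(1-t)}x_t\,dx_t=I_i+2\int_0^1x_t\,dx_t .
\]
Hence $h=h_i=E[Z_i^2\mid\F_{i-1}]$, and \eqref{eq:D} holds. Substituting $\sigma_i^2=\ell_1+\beta Z_i^2$ into the formula for $h_{i+1}$ gives \eqref{eq:rec}. Thus $Eh_{i+1}\le C+(\gamma+\beta^g)Eh_i$, which completes (a). Part (b) follows from
\[
e^{-\beta}h\le\int_0^1\ell_t\,dt\le I_i\le2h+\beta\sup_tx_t^2 .
\]

For $i\ge2$ we have $\ell_0\ge\omega$, so $\gamma\le\ell_1/\ell_0\le C$ and $h\le C\ell_1$. By It\^o's formula, $z_t=\operatorname{arsinh}(x_t\sqrt{\beta/\ell_t})$ satisfies
\[
dz_t=\sqrt\beta\,dB_{i-1+t}-\tfrac12(\beta+\ell_t'/\ell_t)\tanh z_t\,dt .
\]
The drift is bounded, so $z_1\ge\sqrt\beta(N_i-C)$. Since $Z_i=\sqrt{\ell_1/\beta}\,\sinh z_1$, part (c) follows. \qed

\subsection{Notation and derivative bounds}
From here on, the assumptions of Theorem \ref{th1} or of Theorem \ref{th3} are in force. We treat the models together. For the GARCH-It\^o-OI model, read $\theta,\hat\theta,\Theta,\hat L_{n,m}$ for $\phi,\tilde\phi,\Phi,\tilde L_{n,m}$, and delete all terms that come from the equation for $IV_j^2$. Put
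\[
g_i=g_i(\theta_0),\qquad \lambda_i=\log\frac{g_i(\theta)}{g_i},\qquad d_j=f_j(\varphi)-f_j(\varphi_0),\qquad d=(d_j)_{j=1}^{n-1}.
\]
The excess loss and its noiseless version are
\begin{align*}
Q_n(\phi)&=2n\{\tilde L_{n,m}(\phi_0)-\tilde L_{n,m}(\phi)\},\\
K_n(\phi)&=2n\{L_n(\phi_0)-L_n(\phi)\}=\sum_{i=1}^n\psi(\lambda_i)+K_n'(\phi),
\end{align*}
where $K_n'=(n-1)\psi(\log(s/s_0))+|d|^2/s$.

By \eqref{eq:rec}, $g_i-h_i=\gamma_0^{i-1}(g_1-h_1)$. In the GARCH-It\^o-IV model, put
\[
e_j=IV_j^2-a_0g_{j+1}-b_0,\qquad \tilde u_j=IV_j^2-f_j(\varphi_0)=e_j-\rho_0e_{j-1}.
\]
Up to terms that decay geometrically almost surely, $\tilde u_j$ equals $u_j$, and $e_j$ equals the Gaussian autoregression $\sum_{k<j}\rho_0^ku_{j-k}$. Direct substitution gives
\begin{equation}\label{eq:d}
d_j=(\rho-\rho_0)e_{j-1}+\pi_{j+1}-\rho\pi_j,\qquad \pi_j:=ag_j(\theta)-a_0g_j+b-b_0 .
\end{equation}

Since $\beta^g\ge\beta/2$, all admissible $\theta$ lie in a compact box $\mathcal B$ with positive lower endpoints on which $\gamma\le\bar\gamma<1$. On $\mathcal B$ we have $g_i(\theta)\ge c$. With $\nu$ a multi-index of order $|\nu|$, let
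\[
G_i=1+\sup_{\mathcal B}\max_{|\nu|\le5}|\partial^\nu g_i(\theta)|,\qquad
\Lambda_i=1+\sup_{\mathcal B}\max_{1\le|\nu|\le5}|\partial^\nu\log g_i(\theta)| .
\]

\begin{lemma}\label{lem:der}
The sequence $(\Lambda_i)$ is bounded in $L_k$ for every $k\ge1$. The sequence $(G_i)$ is bounded in $L_1$, and under (e2) in $L_2$.
\end{lemma}

\begin{proof}
Let $W_0=1+\hat\sigma_0^2$ and $W_j=1+Z_j^2$ for $j\ge1$. These are bounded in $L_1$, and under (e2) in $L_2$. Iterating the recursion gives $g_i(\theta)=\sum_{j=0}^{i-1}T_j$. Each $T_j$ is $\gamma^j$ times a combination, with nonnegative data as coefficients, of finitely many fixed smooth positive functions on $\mathcal B$. Hence, for $|\nu|\le5$,
\[
|\partial^\nu T_j|\le C(j+1)^5T_j,\qquad T_j\le C\bar\gamma^jW_{i-1-j}.
\]
This proves the claim for $G_i$. Since $T_j/g_i(\theta)\le1$, we have $T_j/g_i(\theta)\le(T_j/g_i(\theta))^{1/k}$, and so
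\[
\frac{|\partial^\nu g_i(\theta)|}{g_i(\theta)}\le C\sum_{j<i}(j+1)^5\bar\gamma^{j/k}W_{i-1-j}^{1/k}.
\]
The right side is free of $\theta$ and bounded in $L_k$. The derivatives of $\log g_i(\theta)$ are polynomials in the ratios $\partial^\nu g_i(\theta)/g_i(\theta)$, and $k$ is arbitrary.
\end{proof}

\subsection{The basic inequality}
\begin{lemma}\label{lem:basic}
Uniformly on $\bar\Phi$,
\[
Q_n\ge e^{-\beta_0}K_n-O_p(1+\sqrt n\,m^{-1/4})\big(\sqrt{K_n}+\sqrt n\,|\phi-\phi_0|\big).
\]
\end{lemma}

\begin{proof}
\emph{The realized volatility terms.} By \eqref{eq:key}, they contribute
\[
\sum_{i=1}^ny_i\psi(\lambda_i)-M_n(\theta)+R_n(\theta)
\]
to $Q_n$, where
\[
M_n=\sum_{i=1}^n(y_i-1)\lambda_i,\qquad
R_n=\sum_{i=1}^n(RV_i-y_ig_i)\Big(\frac1{g_i(\theta)}-\frac1{g_i}\Big).
\]
The first sum is at least $e^{-\beta_0}\sum\psi(\lambda_i)$ by Proposition \ref{prop}(b). Both $M_n$ and $R_n$ vanish at $\theta_0$, so it suffices to bound their gradients on $\mathcal B$.

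For $i\ge2$, the terms of $\partial^\nu M_n(\theta)$ are martingale differences. For $1\le|\nu|\le5$, all terms are bounded in $L_2$, by Proposition \ref{prop}(b) and Lemma \ref{lem:der}. Thus $E|\partial^\nu M_n(\theta)|\le C\sqrt n$. Applying the one-variable bound $\sup|F|\le C\int(|F|+|F'|)$ in each of the at most four coordinates gives
\[
E\sup_{\mathcal B}|\nabla M_n|\le C\sum_{1\le|\nu|\le5}\int_{\mathcal B}E|\partial^\nu M_n(\theta)|\,d\theta\le C\sqrt n .
\]
Next, $RV_i-y_ig_i=(RV_i-I_i)+y_i\gamma_0^{i-1}(h_1-g_1)$. By (g) and H\"older's inequality,
\begin{equation}\label{eq:R}
\sup_{\mathcal B}|\nabla R_n|\le C\sum_{i=1}^n|RV_i-y_ig_i|\Lambda_i=O_p(nm^{-1/4}+1).
\end{equation}
This proves the lemma for the GARCH-It\^o-OI model.

\emph{The option terms.} With vectors in $\mathbb R^{n-1}$, they contribute
\[
K_n'+\{|\tilde u|^2-(n-1)s_0\}(s^{-1}-s_0^{-1})-2\langle\tilde u,d\rangle/s .
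\]
We have $|\tilde u-u|=O_p(1)$, so the term in braces is $O_p(\sqrt n)$. Also $|d|\le C\sqrt{K_n}$. It therefore remains to show that, uniformly,
\[
|\langle u,d\rangle|\le O_p(1)\big(|d|+\sqrt n\,|\rho-\rho_0|\big).
\]
Now $\sum u_je_{j-1}=O_p(\sqrt n)$ and $\sum e_{j-1}^2=O_p(n)$. By \eqref{eq:d}, it is enough to prove $|\langle u,r\rangle|\le O_p(1)|r|$ for $r_j=\pi_{j+1}-\rho\pi_j$.

First, $u$ is independent of the returns. Indeed, by (b2), the law of $(Z_j,u_j)$ given $\F_{j-1}$ is the product of a law determined by $\sigma_{j-1}^2$ and $N(0,s_0)$. Moreover, $\sigma_{j-1}^2$ is a function of $\sigma_0^2,Z_1,\dots,Z_{j-1}$. So the joint law factorizes.

Let $J$ be the shift $(x_1,\dots,x_{n-1})\mapsto(0,x_1,\dots,x_{n-2})$. By the recursion, $\pi_{j+1}-\gamma\pi_j$ is a linear combination of $1,Z_j^2,g_j$, with coefficients free of $j$. Hence $(1-\gamma J)r$ lies in the space $U$ spanned by the first unit vector and the five vectors with coordinates $1,Z_j^2,g_j,Z_{j-1}^2,g_{j-1}$ for $j\ge2$. This space depends on the returns only, and not on $\phi$. The orthogonal projection $P_k$ onto $J^kU$ thus satisfies $E|P_ku|^2\le6s_0$. From $r=\sum_{k\ge0}\gamma^kJ^k(1-\gamma J)r$ we get
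\[
|\langle u,r\rangle|\le2|r|\sum_{k\ge0}\bar\gamma^k|P_ku| ,
\]
and the last sum has bounded expectation.
\end{proof}

\subsection{Quadratic growth}
\begin{lemma}\label{lem:growth}
Let $\kappa_n=\inf K_n(\phi)/(n|\phi-\phi_0|^2)$, the infimum being over $\bar\Phi\setminus\{\phi_0\}$. Then $1/\kappa_n=O_p(1)$.
\end{lemma}

\begin{proof}
Let $Y_n=n^{-1}\sum_{i\le n}G_i+S_n^{-2}$ in the GARCH-It\^o-OI model, and $Y_n=n^{-1}\sum_{i\le n}(G_i+|e_{i-1}|)$ in the GARCH-It\^o-IV model. Then $Y_n=O_p(1)$. We show that, almost surely, there is no subsequence along which $Y_n$ is bounded and $\kappa_n\to0$. This suffices, because it makes $\liminf_n(\kappa_n+\mathbf 1\{Y_n>L\})$ almost surely positive for each $L$.

By the strong law, for every $L$ the days with $N_i>L$ have positive limiting frequency. In the GARCH-It\^o-IV model, $e_j$ visits every open interval with positive frequency. So the days with $|e_{j-1}|<1$ and $N_j>L$ also have positive frequency, by the strong law for bounded martingale differences. By Proposition \ref{prop}(c) and $g_i/h_i\to1$, taking $L$ large makes $Z_i^2/g_i$ as large as we please on all but finitely many days with $N_i>L$. Fix a path with these properties.

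Suppose that, along a subsequence, $Y_n$ is bounded and $K_n(\phi_n)=o(n\tau_n^2)$, where $\tau_n=|\phi_n-\phi_0|>0$. Let $v_n$ be the increment of $(\beta^g,\gamma,\omega^g,\eta^g,\xi^g)^T$ from $\theta_0$ to $\theta_n$, divided by $\tau_n$; in the GARCH-It\^o-IV model its last two entries are zero. Passing to a further subsequence, we may assume
\[
v_n\to v,\qquad \phi_n\to\phi_*,\qquad (\phi_n-\phi_0)/\tau_n\to w,\quad |w|=1 .
\]
We shall reach a contradiction by showing that $w=0$.

Call an array $x_{n,i}$ \emph{negligible} if $n^{-1}\sum_i\min(|x_{n,i}|,1)\to0$ along the subsequence. This property is preserved by sums and by shifts of $i$. It is also preserved by multiplication by $b_i$ when $n^{-1}\sum|b_i|$ is bounded, because $\min(|xb|,1)\le L\min(|x|,1)+|b|/L$ for $L\ge1$. A negligible array cannot exceed $1$ in absolute value on a set of days of positive frequency.

\emph{The coordinates $\beta,\gamma$.} Taylor's formula for $t-1-\log t$ at $t=1$ gives
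\begin{equation}\label{eq:psi}
\psi(\log(x/x'))\ge\frac{(x-x')^2}{2\max(x,x')^2},\qquad x,x'>0 .
\end{equation}
With $\Delta_i=(g_i(\theta_n)-g_i)/\tau_n$, it follows that $\sum\Delta_i^2/G_i^2=o(n)$. So $\Delta_i$ is negligible. By the recursion,
\[
\Delta_{i+1}-\gamma_n\Delta_i=v_n^TV_i,\qquad V_i=(Z_i^2,g_i,1,O_i,O_{i-1})^T .
\]
Since $|V_i|\le C(G_i+G_{i+1})$, the array $v^TV_i$ is negligible too.

The other entries of $V_i$ are at most $Cg_i$, so the days with $Z_i^2/g_i$ large force the first entry of $v$ to vanish. On the days after those, $g_i\ge\beta_0^gZ_{i-1}^2$ is large while the last three entries of $V_i$ stay bounded. So the second entry of $v$ vanishes, that is, $w_\gamma=0$. Since $\partial\beta^g/\partial\beta\ge1/2$, we have $|\beta-\beta_0|\le C(|\beta^g-\beta_0^g|+|\gamma-\gamma_0|)$ on $\mathcal B$. Hence $w_\beta=0$. What remains is
\[
v^TV_i=p_0\chi_i+q_0\chi_{i-1},\qquad \chi_i=w_\omega+w_\alpha O_i ,
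\]
with $\chi_i=w_\omega$ in the GARCH-It\^o-IV model.

\emph{The coordinates $\omega,\alpha$.} The last array is bounded and negligible, so
\[
(q_0-p_0)\sum_{i\le n}|\chi_i|\le\sum_{i<n}|p_0\chi_i+q_0\chi_{i-1}|+C=o(n).
\]
In the GARCH-It\^o-IV model this gives $w_\omega=0$. In the GARCH-It\^o-OI model it gives
\[
(w_\omega+w_\alpha\bar O_n)^2+w_\alpha^2S_n^2=n^{-1}\sum_{i\le n}\chi_i^2\to0 .
\]
As $S_n^{-2}$ is bounded, $w_\alpha=w_\omega=0$, and that model is finished.

\emph{The coordinates $s,a,\rho,b$.} We have $K_n'(\phi_n)=o(n\tau_n^2)$. So $w_s=0$ by \eqref{eq:psi}, and $d_j/\tau_n$ is negligible. Since $\Delta_j$ is negligible, \eqref{eq:d} shows that
\[
w_\rho e_{j-1}+w_a(g_{j+1}-\rho_*g_j)+(1-\rho_*)w_b
\]
is negligible. Here $g_{j+1}-\rho_*g_j\ge\beta_0^gZ_j^2-g_j$. The days with $|e_{j-1}|<1$ and $Z_j^2/g_j$ large force $w_a=0$. The days with $e_{j-1}$ large then force $w_\rho=0$. Since $\tau_n$ is bounded, $\rho_*=\rho_0<1$, and so $w_b=0$.
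\end{proof}

\subsection{Proof of Theorems \ref{th1} and \ref{th3}}
By Lemma \ref{lem:growth}, $\sqrt n\,|\phi-\phi_0|\le O_p(1)\sqrt{K_n(\phi)}$ uniformly. Since $Q_n(\tilde\phi)\le0$, Lemma \ref{lem:basic} gives
\[
K_n(\tilde\phi)\le O_p(1+\sqrt n\,m^{-1/4})\sqrt{K_n(\tilde\phi)} .
\]
Hence $|\tilde\phi-\phi_0|=O_p(n^{-1/2}+m^{-1/4})$, which includes consistency.

Consider the event that $K_n$ vanishes only at $\phi_0$. Its probability tends to one by Lemma \ref{lem:growth}. It increases with $n$, because $K_n$ does. So almost surely it holds for all large $n$. \qed

\subsection{Proof of Theorems \ref{th2} and \ref{th4}}
Under (f), $|\tilde\phi-\phi_0|=O_p(n^{-1/2})$. So $\nabla Q_n(\tilde\phi)=0$ with probability tending to one. Also $\nabla R_n=o_p(\sqrt n)$ uniformly, by \eqref{eq:R}. Put $Q_n^0=Q_n-R_n$.

Lemma \ref{lem:der} gives $\max_{i\le n}\Lambda_i=O_p(n^{1/4})$. Hence, with probability tending to one, $\max_{i\le n}|\lambda_i|\le1$ on the segment from $\phi_0$ to $\tilde\phi$. The third derivatives of $Q_n^0$ are then bounded on this segment by
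\[
C\sum_{i\le n}(1+y_i)\Lambda_i^3+C\sum_{j<n}(G_j+G_{j+1}+|e_{j-1}|+|e_j|)^2=O_p(n),
\]
where the second sum occurs only in the GARCH-It\^o-IV model. Taylor's formula yields
\begin{equation}\label{eq:taylor}
\frac{\nabla^2Q_n^0(\phi_0)}{2n}\,\sqrt n(\tilde\phi-\phi_0)=-\frac{\nabla Q_n^0(\phi_0)}{2\sqrt n}+o_p(1).
\end{equation}

Only sums evaluated at $\phi_0$ are left. Their terms are polynomials in $D_i$, $1/h_i$, $1/g_i$ and neighboring values of $e$, $g$, $\nabla g$, $\nabla^2g$. Each of these differs from its stationary version by an almost surely geometrically decaying amount; $h_i$ and $g_i$ have the same stationary version. The stationary versions are integrable, hence almost surely $O(i)$ by the Borel--Cantelli lemma. Passing to them therefore changes the sums by $O_p(1)$, and we do so. The moment bounds of Proposition \ref{prop}(b) and Lemma \ref{lem:der} carry over by Fatou's lemma.

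Now $y_i=1+D_i/g_i$, and $-\frac12\nabla Q_n^0(\phi_0)=\sum_{i\le n}\zeta_i+O_p(1)$, where
\[
\zeta_i=\begin{pmatrix}\dfrac{D_i\nabla g_i}{2g_i^2}+\dfrac{u_i\nabla f_i}{s_0}\\[3mm] \dfrac{u_i^2-s_0}{2s_0^2}\end{pmatrix}.
\]
Since $\nabla f_i$ is measurable for $\sigma(\F_{i-1},Z_i)$, condition (b2) shows that $(\zeta_i)$ is a martingale difference sequence. It is stationary, ergodic and square-integrable. By \eqref{eq:D}, $E[D_1^2\mid\F_0]=4E[H\mid\F_0]$. Together with (b2) and the Gaussian moments of $u_1$, this gives $E\zeta_1\zeta_1^T=\mathbf A$.

The theorem of \cite{Billingsley} states that, for a stationary ergodic square-integrable martingale difference sequence, $n^{-1/2}$ times the $n$th partial sum converges in law to the centered normal law with the variance of one term. By the Cram\'er--Wold device, the right side of \eqref{eq:taylor} converges in law to $N(0,\mathbf A)$.

The $i$th term of $\frac12\nabla^2Q_n^0(\phi_0)$ is
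\[
\begin{pmatrix}
\dfrac{y_i\nabla\lambda_i\nabla\lambda_i^T-(y_i-1)\nabla^2\lambda_i}{2}+\dfrac{\nabla f_i\nabla f_i^T-u_i\nabla^2f_i}{s_0}&\dfrac{u_i\nabla f_i}{s_0^2}\\[3mm]
\dfrac{u_i\nabla f_i^T}{s_0^2}&\dfrac{2u_i^2-s_0}{2s_0^3}
\end{pmatrix}.
\]
It is integrable with mean $\mathbf B$. By the ergodic theorem, the matrix in \eqref{eq:taylor} converges in probability to $\mathbf B$. In the same way, $\nabla^2K_n(\phi_0)/(2n)\to\mathbf B$. By the definition of $\kappa_n$, the smallest eigenvalue of $\nabla^2K_n(\phi_0)/(2n)$ is at least $\kappa_n$. So $\mathbf B$ is positive definite by Lemma \ref{lem:growth}. Slutsky's lemma applied to \eqref{eq:taylor} completes the proof. \qed

\end{document}
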